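# Negative stepsizes and the exact speed of Popov's extragradient method for monotone affine equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Popov's extragradient method can be accelerated by its stepsize rule alone. One stepsize is shared by the two subproblems, and it may be negative, as in a published self-adaptive rule that is capped only from above. Consider unconstrained monotone affine equations, with stepsizes confined to an interval containing $[0,\sigma]$ for some $\sigma>0$. We prove that the optimal worst-case residual after $N$ iterations has exact order $N^{-1/2}$, $N^{-2/3}$ or $N^{-1}$, according as the interval is bounded on two sides, one side or neither side. For condition number $\kappa$, the optimal linear rates have time scales $\kappa^2$, $\kappa^{3/2}$ and $\kappa$. Predetermined stepsizes attain these rates, and no adaptive rule improves their order. As an application, we give a self-adaptive rule for Lipschitz pseudomonotone variational inequalities. It converges weakly under a standard semicontinuity assumption. It also attains the optimal linear rate asymptotically when the iterates converge in norm to a regular interior solution and a bound on the condition number there is known.

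## 1. Introduction

Let $E$ be a real Hilbert space, $K\subset E$ a nonempty closed convex set, and $f$ a bifunction that vanishes on the diagonal. The equilibrium problem asks for

$$x^*\in K\quad\text{with}\quad f(x^*,y)\ge0\quad\text{for all }y\in K.\tag{EP}$$

This model [2, 10] covers minimization, saddle point and Nash problems. For $f(x,y)=\langle G(x),y-x\rangle$ it is a variational inequality. Korpelevich's extragradient method [8] was extended to (EP) in [17]. Popov's method [13], which needs only one new function $f(y_n,\cdot)$ per iteration, was extended in [9]. Wairojjana et al. [19] allowed its stepsize to vary:

$$\begin{cases}x_{n+1}=\operatorname{argmin}_{y\in K}\{\lambda_nf(y_n,y)+\frac12\|x_n-y\|^2\},\\ y_{n+1}=\operatorname{argmin}_{y\in K}\{\lambda_{n+1}f(y_n,y)+\frac12\|x_{n+1}-y\|^2\},\end{cases}\tag{1.1}$$

$$\lambda_{n+1}=\min\Big\{\sigma,\frac{\mu f(y_n,x_{n+1})}{f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)-c_1\|y_{n-1}-y_n\|^2-c_2\|x_{n+1}-y_n\|^2+1}\Big\}.\tag{1.2}$$

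Here $c_1,c_2$ are Lipschitz-type constants and $0<\mu<\sigma$ are small parameters. They reported that this change alone greatly reduces the number of iterations.

The analysis in [19] treats the stepsizes as positive, but (1.2) can return any negative number (Example 5.1). For variational inequalities, (1.1) still makes sense with such steps. This suggests a question. *How fast can a stepsize rule make (1.1), and what is gained by long negative steps when the positive steps stay below $\sigma$?*

With a small constant stepsize, Popov's method has residual $O(N^{-1/2})$ on monotone Lipschitz problems [3, 7], and this is tight [6]. Adding an anchoring term gives $O(N^{-1})$ [18, 21], which is the best order for first-order methods [11, 21]. Acceleration by stepsizes alone goes back to Young [22] and has recently been revived [1]. Two works are closest to ours.

Shugart and Altschuler [15] obtained optimal rates for gradient descent-ascent on bilinear and quadratic saddle problems by using negative stepsizes. Their two players must take different steps, so the scheme is not available for a general monotone operator.

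Wu, Zheng, Cai and Luo [20] studied positive power-law stepsizes on biaffine problems. For Korpelevich's method with a shared stepsize they proved bounds $O(N^{-2/3+\varepsilon})$ and $\Omega(N^{-2/3-\varepsilon})$. With two different stepsizes they reached $O(N^{-1+\varepsilon})$. For Popov's method, in its optimistic gradient form, they reported a randomized rate $O(N^{-0.577})$.

In this paper we answer the question for $K=E$ and monotone affine $G$ with a zero and Lipschitz constant at most one. We take $y_0=x_0$ and stepsizes in an interval $I\supset[0,\sigma]$. The following orders are exact, with constants depending only on $I$. In the last column, $\kappa\ge2$ bounds the norm of the inverse of the linear part of $G$, and $\varepsilon$ is small.

| Interval $I$ | Residual after $N$ iterations | Iterations to reduce the error by a factor $\varepsilon$ |
|---|---|---|
| bounded | $N^{-1/2}$ | $\kappa^2\log(1/\varepsilon)$ |
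| a half-line, such as $(-\infty,\sigma]$ or $[0,\infty)$ | $N^{-2/3}$ | $\kappa^{3/2}\log(1/\varepsilon)$ |
| $\mathbb R$ | $N^{-1}$ | $\kappa\log(1/\varepsilon)$ |

Thus the range of (1.2) permits acceleration with no long forward step. Full acceleration requires long steps of both signs, and then no anchoring is needed. In contrast, Korpelevich's method with a shared stepsize cannot beat $N^{-2/3}$, whatever the signs (Corollary 3.9).

We take from [20] the power-law schedule, the critical exponent $3/2$, and the idea of averaging the logarithm of the error against a power-law weight. The factor $1+\lambda^2z^2$, which we realize with shared stepsizes, is the one used in [15]. The main difficulty is the lower bound for a half-line. The error polynomial of Korpelevich's method is a product of fixed quadratics, whereas that of Popov's method has no such factorization and depends on the order of the steps. We compare it with a product on the negative real axis, and transfer the comparison to the imaginary axis by the Poisson formula.

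Section 2 collects the tools. Section 3 proves the upper and lower bounds. Section 4 treats nonlinear constrained problems, and Section 5 gives examples.

## 2. Preliminaries

We write $P_K$ for the metric projection, $\rightharpoonup$ for weak convergence, and $VI(G,K)$ for the solution set of the variational inequality. Rescaling $G$ and the stepsizes, we take the Lipschitz constant of $G$ to be at most one.

An *affine problem* has $K=E$ and $G(x)=A(x-x^*)$, where $A$ is linear, $\|A\|\le1$, and $\langle Au,u\rangle\ge0$ for all $u$.

Throughout, $I$ is an interval containing $[0,\sigma]$, where without loss of generality $0<\sigma\le1/4$. Put

$$\theta=\begin{cases}2&\text{if $I$ is bounded},\\ 3/2&\text{if $I$ is a half-line},\\ 1&\text{if }I=\mathbb R.\end{cases}$$

The letters $c,C$ denote positive constants that depend at most on $I$ and may change between occurrences. We also set

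$$\Omega=\{z\in\mathbb C:|z|\le1,\ \operatorname{Re}z\ge0\},\qquad F(z)=1-z+z^2,\qquad h(s)=\log(1+s^2).$$

**Lemma 2.1** [4]. *For the operator $A$ of an affine problem and every real polynomial $p$, we have $\|p(A)\|\le(1+\sqrt2)\max_\Omega|p|$.*

Indeed, the numerical range is a $(1+\sqrt2)$-spectral set, and the numerical range of the complexification of $A$ lies in $\Omega$.

The next two lemmas are standard potential theory [14].

**Lemma 2.2.** *Let $p(z)=\prod_j(1-w_jz)$ have real coefficients. If $t>0$ and $p(-t)\ne0$, then*

$$U_p(t):=\frac2\pi\int_0^\infty\frac{\log|p(i\omega)|}{t^2+\omega^2}\,d\omega=\frac{\log|p(-t)|}{t}+\sum_{\operatorname{Re}w_j<0}\frac1t\operatorname{artanh}\frac{2|\operatorname{Re}w_j|\,t}{1+|w_j|^2t^2}.$$

*Proof.* Replacing $w_j$ by $-\bar w_j$ whenever $\operatorname{Re}w_j<0$ does not change $|p(i\omega)|$. Apply the Poisson formula for the left half-plane to the resulting polynomial. ∎

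**Lemma 2.3.** *Let $0<\alpha<1$ and $u\in[0,\infty)\setminus[\alpha,1]$. There is a probability measure $\eta_{\alpha,u}$ on $[\alpha,1]$, depending measurably on $u$, such that every real polynomial $p\neq0$ of degree at most $N$ satisfies*

$$\log|p(iu)|\le\int\log|p(i\omega)|\,d\eta_{\alpha,u}(\omega)+\frac N2\operatorname{arcosh}\frac{|2u^2-1-\alpha^2|}{1-\alpha^2}.$$

*Proof.* Write $|p(i\omega)|^2=Q(\omega^2)$ with $\deg Q\le N$. Let $g$ be the Green function of the complement of $[\alpha^2,1]$ with pole at infinity. Then $\log|Q|-Ng$ is subharmonic on this complement, including infinity. Bound its value at $u^2$ by its integral against harmonic measure. The inverse hyperbolic cosine above equals $g(u^2)$. ∎

**Lemma 2.4.** *For integers $j\ge0$ and real $s$, the product $\Pi_j(s)=\prod_{k>j}(1-s^2/k^2)$ satisfies $|\Pi_j(s)|\le1$. Moreover, $\Pi_0(s)=\sin(\pi s)/(\pi s)$.*

Both statements follow from the classical identity

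$$\Pi_j(s)\int_0^{\pi/2}\cos^{2j}t\,dt=\int_0^{\pi/2}\cos^{2j}t\,\cos(2st)\,dt.$$

**Lemma 2.5.** *Put $\phi(s)=\log|F(is)|=\frac12\log(1-s^2+s^4)$ and $\Phi(s)=\frac32\int_1^\infty\phi(su)u^{-5/2}du$. For $s\ge0$,*

$$c\,h(s)\le\Phi(s)\le C\,h(s),\qquad\int_0^s|\phi'(v)|\,dv\le C\,h(s).$$

*Proof.* We have $2\phi(s)=\log(1+s^6)-\log(1+s^2)$. For $a>3/2$,

$$\int_0^\infty\log(1+s^a)s^{-5/2}ds=\frac{2\pi}{3\sin(3\pi/(2a))}.$$

The values for $a=6$ and $a=2$ agree, so $\int_0^\infty\phi(v)v^{-5/2}dv=0$. Hence

$$\Phi(s)=\tfrac32s^{3/2}\int_s^\infty\phi(v)v^{-5/2}dv=-\tfrac32s^{3/2}\int_0^s\phi(v)v^{-5/2}dv.$$

Since $\phi<0$ on $(0,1)$ and $\phi>0$ on $(1,\infty)$, the function $\Phi$ is positive for $s>0$. Also $\Phi(s)\sim\frac32s^2$ at zero and $\Phi(s)\sim2\log s$ at infinity. This proves the first claim. The second follows from $|\phi'(v)|\le Cv/(1+v^2)$. ∎

## 3. The algorithm and its convergence rates

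For $f(x,y)=\langle G(x),y-x\rangle$, scheme (1.1) takes the following form for stepsizes of either sign.

> **Algorithm 1** (Popov's method with real stepsizes)
>
> **Initialization:** Take $x_0=y_0\in K$ and $\lambda_0\in I$.
>
> **Step 1:** Set $x_{n+1}=P_K(x_n-\lambda_nG(y_n))$. Select $\lambda_{n+1}\in I$ by any rule.
>
> **Step 2:** Set $y_{n+1}=P_K(x_{n+1}-\lambda_{n+1}G(y_n))$. Increase $n$ and return to Step 1.

On an affine problem, $x_n-x^*=p_n(A)(x_0-x^*)$ and $y_n-x^*=q_n(A)(x_0-x^*)$, where

$$q_{-1}=0,\quad p_0=1,\qquad q_n=p_n-\lambda_nzq_{n-1},\qquad p_{n+1}=p_n-\lambda_nzq_n.\tag{3.1}$$

These are real polynomials with $\deg p_n\le n$ and $p_n(0)=1$.

We begin with the upper bounds. A *word* is a finite list of consecutive stepsizes. If $\lambda_n=0$, then $q_n=p_{n+1}=p_n$. Hence a word that starts with $0$ multiplies $p_n$ by a polynomial independent of the past, which we call the polynomial of the word.

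**Lemma 3.1.** *The words $S(\lambda)=(0,\lambda)$ and $T(\lambda)=(0,\lambda,-\lambda)$ have polynomials $F(\lambda z)$ and $1+\lambda^2z^2$, respectively. Moreover, $|F(\sigma z)|\le e^{-\sigma^2|z|^2/4}$ on $\Omega$.*

*Proof.* Let $\lambda_n=0$ and $\lambda_{n+1}=\lambda$. Then $q_{n+1}=(1-\lambda z)p_n$ and $p_{n+2}=F(\lambda z)p_n$. If also $\lambda_{n+2}=-\lambda$, then $q_{n+2}=p_n$, and so $p_{n+3}=(F(\lambda z)+\lambda z)p_n$.

The last claim follows from $\sigma\le1/4$ and the identity $|F(u)|^2=1-|u|^2+|u|^4-2|1-u|^2\operatorname{Re}u$. ∎

**Lemma 3.2.** *For each integer $m\ge1$ there is a word $B_m$ in $I$, starting with $0$ and of length at most $Cm$, whose polynomial $b_m$ satisfies*

$$|b_m(z)|\le1,\qquad|z\,b_m(z)|\le Cm^{-1/\theta}\qquad(z\in\Omega).$$

*The polynomial of every initial segment of $B_m$ is bounded by $3$ on $\Omega$.*

*Proof.* Let $\Gamma\ge7$ be a sufficiently large absolute constant. Start with $\lceil4\Gamma m/\sigma^2\rceil$ copies of $S(\sigma)$. Their polynomial $D$ satisfies $|D(z)|\le e^{-\Gamma m|z|^2}$ on $\Omega$, and their initial segments have polynomials bounded by $1$. If $\theta=2$, this word suffices.

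In the other cases we append long steps. By the maximum principle and conjugation, it is enough to check the bounds for $z=i\omega$ with $0\le\omega\le1$, and for $z\in\Omega$ with $|z|=1$.

*Case $\theta=3/2$.* Put $\mu_k=(m/k)^{2/3}$, and choose the sign $\pm$ of the unbounded end of $I$. Append $S(\pm\mu_k)$ for $k=m-1,m-2,\dots,j_0$, where $j_0$ is an absolute constant chosen below. If $m\le j_0$, nothing needs to be appended.

A change of variables gives $\int_0^k\phi((m/t)^{2/3}\omega)\,dt=k\Phi(\mu_k\omega)$. We compare a sum with an integral, bounding the error by the total variation of the integrand. Lemma 2.5 gives

$$\sum_{k=j}^{m-1}\phi(\mu_k\omega)\le m\Phi(\omega)-j\Phi(\mu_j\omega)+Ch(\mu_j\omega)\le Cm\omega^2-h(\mu_j\omega)$$

for $j_0\le j<m$, once $j_0$ is large enough. For large $\Gamma$, the polynomial $R_j=D\prod_{k=j}^{m-1}F(\pm\mu_kz)$ therefore satisfies

$$|R_j(i\omega)|\le(1+\mu_j^2\omega^2)^{-1}.$$

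On the arc, $|F(u)|\le e^{2|u|}$ and $\sum_{k\le m}\mu_k\le3m$ give $|R_j|\le e^{-m}$. Hence $|R_j|\le1$ and $|zR_{j_0}|\le Cm^{-2/3}$ on $\Omega$.

*Case $\theta=1$.* Append $T(m/(2k))$ for $k=m,m-1,\dots,1$, and put

$$R_j=D\prod_{j<k\le m}\Big(1+\frac{m^2z^2}{4k^2}\Big),\qquad 0\le j\le m.$$

For $s=m\omega/2$ we have $\Pi_m(s)\ge e^{-2s^2/m}=e^{-m\omega^2/2}$. Thus

$$|R_j(i\omega)|=|D(i\omega)|\,\frac{|\Pi_j(s)|}{\Pi_m(s)}\le|\Pi_j(s)|.$$

On the arc, the product is at most $\sinh(\pi m/2)/(\pi m/2)\le e^{2m}$, so $|R_j|\le e^{-m}$. By Lemma 2.4, $|R_j|\le1$ and $|zR_0|\le C/m$ on $\Omega$.

It remains to bound the polynomial in the middle of a word $T(\lambda)$. If $|R|\le1$ and $|(1+\lambda^2z^2)R|\le1$, then $|\lambda^2z^2R|\le2$. So $|\lambda zR|\le\sqrt2$, and $|F(\lambda z)R|\le1+\sqrt2$. ∎

**Theorem 3.3.** *Consider Algorithm 1 on affine problems.*

(i) *There is a sequence $\{\lambda_n\}\subset I$, independent of the problem, for which*

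$$\|G(x_n)\|\le Cn^{-1/\theta}\|x_0-x^*\|\qquad(n\ge1)$$

*and $x_n$ converges strongly to $P_{VI(G,E)}(x_0)$.*

(ii) *For each $\kappa\ge1$ there is a word $B^\kappa$ in $I$, starting with $0$ and of length at most $C\kappa^\theta$, whose polynomial $b$ satisfies $\|b(A)\|\le1/4$ whenever $A$ is invertible with $\|A^{-1}\|\le\kappa$. For such $A$, repeating $B^\kappa$ gives*

$$\|x_n-x^*\|\le Ce^{-cn/\kappa^\theta}\|x_0-x^*\|.$$

*Proof.* (i) Use $B_1,B_2,B_4,\dots$ in succession. Then $|p_n|\le3$ on $\Omega$. If iteration $n$ falls in $B_{2^k}$, then $n\le C2^k$. For $k\ge1$, the preceding word gives $|zp_n|\le C2^{-k/\theta}$, and for $k=0$ this bound is trivial. Lemma 2.1 yields the residual estimate and $\|p_n(A)\|\le C$.

Monotonicity implies $\ker A=\ker A^*$, so the range of $A$ is dense in $(\ker A)^\perp$. Thus $p_n(A)$ tends strongly to zero on $(\ker A)^\perp$. It is the identity on $\ker A$, and the convergence claim follows.

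(ii) We have $\|b_m(A)\|\le\kappa\|Ab_m(A)\|\le C\kappa m^{-1/\theta}$. Take $B^\kappa=B_m$, with $m$ a sufficiently large multiple of $\lceil\kappa^\theta\rceil$. The intermediate iterates are controlled by Lemmas 2.1 and 3.2. ∎

We turn to the lower bounds. From here on, the stepsizes have no special structure.

**Lemma 3.4.** *For all real stepsizes and all $\omega\ge0$,*

$$\log|p_N(i\omega)|\le\log2+3\sum_{n<N}h(\lambda_n\omega).$$

*If $|\lambda_n|\omega\le1/4$ for all $n<N$, then $|p_N(i\omega)|\ge\prod_{n<N}(1-2\lambda_n^2\omega^2)$.*

*Proof.* Put $e_n=q_{n-1}-p_n$ and $s=\lambda_n\omega$. At $z=i\omega$, (3.1) gives $e_0=-1$ and

$$p_{n+1}=(1-is-s^2)p_n-s^2e_n,\qquad e_{n+1}=s^2p_n+(s^2-is)e_n.$$

Therefore $|p_{n+1}|+|e_{n+1}|\le(1+3s^2)(|p_n|+|e_n|)$, which proves the first claim.

If $|s|\le1/4$ and $|e_n|\le|p_n|$, then

$$|p_{n+1}|\ge(1-2s^2)|p_n|\ge(|s|+2s^2)|p_n|\ge|e_{n+1}|.$$

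The second claim follows by induction. ∎

In the next three lemmas all constants are absolute, and $t_0=1/128$.

**Lemma 3.5.** *Suppose that $\lambda_n\ge-1$ for all $n$, and write $p_N(z)=\prod_j(1-w_jz)$. Then $\operatorname{Re}w_j\ge-32$ for all $j$.*

*Proof.* We may set $\lambda_N=0$. This leaves $p_N$ unchanged and gives $q_N=p_N$. Let $a=\operatorname{Re}\xi>32$, and evaluate (3.1) at $z=-1/\xi$. Eliminating $p_n$, we get

$$\xi q_{n+1}=(\xi+\lambda_n+\lambda_{n+1})q_n-\lambda_nq_{n-1}.\tag{3.2}$$

Put $d=|\lambda_n|+|\lambda_{n+1}|$. Since $\lambda_n+\lambda_{n+1}\ge d-4$,

$$|\xi+\lambda_n+\lambda_{n+1}|^2-2|\xi|d\ge(|\xi|-d)^2+2d(a-4)-8a.$$

The right side is at least $a(a-12)$ if $d\ge a/2$, and at least $a^2/4-8a$ otherwise. It is therefore positive, and

$$|\xi+\lambda_n+\lambda_{n+1}|>|\xi\lambda_n|^{1/2}+|\xi\lambda_{n+1}|^{1/2}.$$

Starting from $q_{-1}=0$ and $q_0=1$, induction in (3.2) now gives $|q_n|>|\lambda_n/\xi|^{1/2}|q_{n-1}|$ for $0\le n\le N$. In particular, $p_N(-1/\xi)\ne0$. ∎

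The next lemma replaces the factorization that is available for Korpelevich's method.

**Lemma 3.6.** *Suppose that $\lambda_n\ge-1$ for all $n$. For $0\le t\le t_0$ we have $p_n(-t)>0$. The ratio $r_n(t)=q_{n-1}(-t)/p_n(-t)$ satisfies*

$$\frac{p_{n+1}(-t)}{p_n(-t)}=1+\lambda_nt+r_n(t)\lambda_n^2t^2,\tag{3.3}$$

*and $e^{-3t}r_n(t)$ is nonincreasing on $[0,t_0]$ with values in $[0,1]$.*

*Proof.* Put $v_n=(tr_n)'$. We prove by induction that $p_n(-t)>0$ and

$$0\le r_n\le1+2t,\qquad0\le v_n\le(1+3t)r_n.\tag{3.4}$$

This holds for $n=0$, since $r_0=0$. Assume it for $n$, and write $r=r_n$, $v=v_n$ and $s=\lambda_nt\ge-t$. Recurrence (3.1) gives (3.3), whose right side is positive. It also gives

$$r_{n+1}=\frac{1+sr}{1+s+s^2r},\qquad v_{n+1}=\frac{1+s(r+v)}{(1+s+s^2r)^2}.$$

Both quantities are positive because $r,v\le2$. Further,

$$r_{n+1}-1=\frac{s(r-1)-s^2r}{1+s+s^2r},\qquad\frac{v_{n+1}}{r_{n+1}}-1=\frac{s(v-1)-s^2r(2+sr)}{(1+sr)(1+s+s^2r)}.$$

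If $-t\le s\le0$, both numerators are at most $t$ and both denominators are at least $1/2$. Both fractions are then at most $2t$.

If $s>0$, the first fraction is at most $(r-1)^+\le2t$. The second denominator is at least $s(1+r)$, so the second fraction is at most

$$\frac{(v-1)^+}{1+r}\le\frac{(r-1)^++3tr}{1+r}\le t+2t.$$

This proves (3.4). Its last inequality gives $r_n'\le3r_n$. Together with $r_n(0)\le1$, this completes the proof. ∎

**Lemma 3.7.** *There are absolute constants $\gamma,c,C>0$ with the following property. Let $0<\varepsilon\le t_0/3$ and*

$$\chi(\omega)=\frac1{\varepsilon^2+\omega^2}\Big(\gamma+\int_{2\varepsilon}^{t_0}\frac{t^{1/2}}{t^2+\omega^2}\,dt\Big).$$

*If $\lambda_n\ge-1$ for all $n$, then for every $N$,*

$$\int_0^\infty\chi(\omega)\log|p_N(i\omega)|\,d\omega\ge c\,\varepsilon^{-3/2}\sum_{n<N}h(\lambda_n\varepsilon)-CN.\tag{3.5}$$

*Proof.* For $t\ge2\varepsilon$ put $\psi(t)=t^{1/2}/(t^2-\varepsilon^2)$, so that $\psi(t)\le\frac43t^{-3/2}$. Define the linear functional

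$$\mathcal L(u)=\gamma u(\varepsilon)+\int_{2\varepsilon}^{t_0}\psi(t)\,[u(\varepsilon)-u(t)]\,dt.$$

It sends the function $t\mapsto(t^2+\omega^2)^{-1}$ to $\chi(\omega)$. Hence the left side of (3.5) equals $\frac\pi2\mathcal L(U_{p_N})$. By Lemmas 2.2 and 3.6,

$$U_{p_N}=\sum_{n<N}u_n+\sum_{\operatorname{Re}w_j<0}\beta_j,\qquad u_n(t)=\frac1t\log\big(1+\lambda_nt+r_n(t)\lambda_n^2t^2\big),$$

where $\beta_j(t)=t^{-1}\operatorname{artanh}\zeta_j(t)$ and $\zeta_j(t)=2|\operatorname{Re}w_j|t/(1+|w_j|^2t^2)$. We show that, for a large absolute $\gamma$,

$$\mathcal L(\beta_j)\ge0,\qquad\mathcal L(u_n)\ge c\,\varepsilon^{-3/2}h(\lambda_n\varepsilon)-C.\tag{3.6}$$

Summing these inequalities gives (3.5).

*Zeros in the left half-plane.* Lemma 3.5 gives $\zeta_j(t)\le64t\le1/2$ on $[0,t_0]$. The ratio $\zeta_j(t)/t$ decreases, and $\zeta\le\operatorname{artanh}\zeta\le\zeta/(1-\zeta^2)$. Thus $\beta_j(t)\le(1+Ct^2)\beta_j(\varepsilon)$ on $[\varepsilon,t_0]$. It follows that $\mathcal L(\beta_j)\ge(\gamma-C)\beta_j(\varepsilon)\ge0$.

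*Steps $\lambda=\lambda_n>1$.* Put $\varrho=e^{-3\varepsilon}r_n(\varepsilon)\in[0,1]$, and define

$$\tilde p(z)=1-\lambda z+\varrho\lambda^2z^2,\qquad\tilde u(t)=t^{-1}\log\tilde p(-t)>0.$$

By Lemma 3.6, $r_n(\varepsilon)\ge\varrho$ and $r_n(t)\le\varrho e^{3t}\le\varrho(1+4t)$ on $[\varepsilon,t_0]$. Consequently,

$$u_n(\varepsilon)\ge\tilde u(\varepsilon),\qquad u_n(t)\le\tilde u(t)+4\min\{1,\lambda^2t^2\}\quad(\varepsilon\le t\le t_0).$$

Let $\Lambda=\min\{\lambda,1/\varepsilon\}\ge1$. Then $\tilde u(\varepsilon)\ge\varepsilon^{-1}\log(1+\lambda\varepsilon)\ge\Lambda\log2$. Therefore

$$\int_{2\varepsilon}^{t_0}\psi(t)\min\{1,\lambda^2t^2\}\,dt\le C\Lambda^{1/2}\le C\tilde u(\varepsilon).$$

Since $\tilde u>0$, we also have $\int_{t_0}^\infty\psi(t)[\tilde u(\varepsilon)-\tilde u(t)]\,dt\le C\tilde u(\varepsilon)$. For large $\gamma$, the term $\gamma\tilde u(\varepsilon)$ absorbs both errors, and

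$$\mathcal L(u_n)\ge\int_{2\varepsilon}^\infty\psi(t)\,[\tilde u(\varepsilon)-\tilde u(t)]\,dt.$$

The zeros of $\tilde p$ lie in the right half-plane, so $\tilde u=U_{\tilde p}$ by Lemma 2.2. Fubini's theorem turns the last bound into

$$\mathcal L(u_n)\ge\frac2\pi\int_0^\infty\frac{H(\omega/\varepsilon)}{\omega^{5/2}}\log|\tilde p(i\omega)|\,d\omega,\qquad H(v)=\frac{v^2}{1+v^2}\int_{2/v}^\infty\frac{t^{1/2}}{1+t^2}\,dt.\tag{3.7}$$

The function $H$ is bounded and strictly increasing, with $H(0+)=0$. Also,

$$|\tilde p(i\omega)|^2=(1-\varrho\lambda^2\omega^2)^2+\lambda^2\omega^2.$$

If $\varrho\le1/4$, this is at least $1+\lambda^2\omega^2/2$. The integrand in (3.7) is then nonnegative, and the interval $[\varepsilon,2\varepsilon]$ contributes at least $c\varepsilon^{-3/2}h(\lambda\varepsilon)$.

If $\varrho>1/4$, put $\lambda'=\sqrt\varrho\,\lambda\in[\lambda/2,\lambda]$. Then $\log|\tilde p(i\omega)|\ge\phi(\lambda'\omega)$. Writing $H(\omega/\varepsilon)=\int_0^{\omega/\varepsilon}dH$, we obtain

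$$\int_0^\infty\frac{H(\omega/\varepsilon)}{\omega^{5/2}}\phi(\lambda'\omega)\,d\omega=\frac23\,\varepsilon^{-3/2}\int_0^\infty v^{-3/2}\Phi(\lambda'\varepsilon v)\,dH(v)\ge c\,\varepsilon^{-3/2}h(\lambda\varepsilon).$$

The last step uses Lemma 2.5 and keeps only $v\in[2,3]$. This proves (3.6) for $\lambda_n>1$. We now fix $\gamma$.

*Steps $|\lambda_n|\le1$.* Here $|u_n(t)-\lambda_n|\le Ct$ on $(0,t_0]$. Since $t\psi(t)\le\frac43t^{-1/2}$, we get $|\mathcal L(u_n)|\le C$. Also $\varepsilon^{-3/2}h(\lambda_n\varepsilon)\le1$. Thus (3.6) holds in this case too. ∎

**Theorem 3.8.** (i) *For each $\kappa\ge2$ there are an affine problem, with $A$ skew-adjoint and $\|A^{-1}\|\le\kappa$, and a point $x_0\ne x^*$ such that every sequence $\{\lambda_n\}\subset I$ gives*

$$\|x_n-x^*\|\ge c\,e^{-Cn/\kappa^\theta}\|x_0-x^*\|\qquad(n\ge0).$$

(ii) *For each $N\ge1$ there are a skew-adjoint affine problem of dimension at most $2N+2$ and a point $x_0\neq x^*$ such that every sequence $\{\lambda_n\}\subset I$ gives*

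$$\min_{n\le N}\|G(x_n)\|\ge c\,N^{-1/\theta}\|x_0-x^*\|.$$

The problem is chosen before the stepsizes. The bounds therefore apply to every adaptive rule, even one that knows $A$ and $x^*$.

*Proof.* We construct a probability measure $\nu$ on $[1/\kappa,1]$, independent of the stepsizes, such that

$$\int\log|p_N(i\omega)|\,d\nu(\omega)\ge-C-CN\kappa^{-\theta}\qquad(N\ge0).\tag{3.8}$$

For $\theta=1$, take $\nu=\eta_{1/\kappa,0}$. Lemma 2.3 bounds the integral below by $-\frac N2\log\frac{\kappa+1}{\kappa-1}$. This classical bound holds for all real stepsizes. It also proves (3.8) for the other values of $\theta$ when $\kappa$ is bounded in terms of $I$, so we may assume that $\kappa$ is large.

For $\theta=2$, take the point mass at $1/\kappa$ and use the second part of Lemma 3.4.

Let $\theta=3/2$. Reversing the signs of all stepsizes replaces $p_N(z)$ by $p_N(-z)$, which preserves $|p_N(i\omega)|$. So we may assume $\lambda_n\ge-a$ for some $a\ge1$. Dividing the stepsizes by $a$ replaces $p_N(z)$ by $p_N(z/a)$. Thus a measure for the bound $\lambda_n\ge-1$ and the parameter $\kappa/a$, pushed forward by $\omega\mapsto\omega/a$, serves for the original range. We may therefore take $a=1$.

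The weight in Lemma 3.7 satisfies

$$\chi\le C\varepsilon^{-5/2}\ \text{on }[0,\infty),\qquad\chi\ge c\varepsilon^{-5/2}\ \text{on }[\varepsilon,2\varepsilon],\qquad\chi(\omega)\le C\omega^{-2}\ \text{on }[1,\infty).$$

Put $W=\sum_{n<N}h(\lambda_n\varepsilon)$. For $0<\delta<1$, Lemma 3.4 gives

$$\int_0^{\delta\varepsilon}\chi(\omega)\log|p_N(i\omega)|\,d\omega\le C\delta\varepsilon^{-3/2}(1+W).$$

Choose an absolute $\delta$ so small that the term containing $W$ is absorbed by the first term on the right of (3.5). Set $\varepsilon=1/(\delta\kappa)$, which is at most $t_0/3$ for large $\kappa$. Then

$$\int_{1/\kappa}^\infty\chi(\omega)\log|p_N(i\omega)|\,d\omega\ge-C\varepsilon^{-3/2}-CN.\tag{3.9}$$

For $u>1$, Lemma 2.3 gives

$$\log|p_N(iu)|\le\int\log|p_N(i\omega)|\,d\eta_{1/2,u}(\omega)+CN\log(2u).$$

Moreover, $\int_1^\infty\chi(u)\log(2u)\,du\le C$. Hence the finite measure

$$\nu'=\mathbf 1_{[1/\kappa,1]}(\omega)\chi(\omega)\,d\omega+\int_1^\infty\chi(u)\,\eta_{1/2,u}\,du$$

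satisfies $\int\log|p_N(i\omega)|\,d\nu'\ge-C\varepsilon^{-3/2}-CN$ by (3.9). It is supported in $[1/\kappa,1]$, and its mass is at least $c\varepsilon^{-3/2}$. Normalizing it proves (3.8).

Now let $E=L^2(\nu;\mathbb C)$, regarded as a real Hilbert space. Let $A$ be multiplication by $i\omega$, and take $x^*=0$ and $x_0\equiv1$. Jensen's inequality gives

$$\|x_n\|^2=\int|p_n(i\omega)|^2d\nu\ge\exp\Big(2\int\log|p_n(i\omega)|\,d\nu\Big),$$

and (i) follows from (3.8).

For (ii), take $\kappa=2N^{1/\theta}$. If $\nu$ has more than $N+1$ points in its support, replace it by its Gauss quadrature with $N+1$ nodes. The nodes lie in $[1/\kappa,1]$. For $n\le N$ the norms $\|x_n\|$ are unchanged, because $|p_n(i\omega)|^2$ is a polynomial in $\omega$ of degree at most $2N$. Finally, use $\|Ax_n\|\ge\|x_n\|/\kappa$. ∎

**Corollary 3.9.** *On affine problems, the optimal worst-case residual of Korpelevich's iteration*

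$$z_{n+1}=z_n-\lambda_nG\big(z_n-\lambda_nG(z_n)\big)$$

*after $N$ iterations with arbitrary real stepsizes has exact order $N^{-2/3}\|z_0-x^*\|$.*

*Proof.* Its error polynomial is $\prod_nF(\lambda_nz)$. On the imaginary axis this has the same modulus as the polynomial of $S(|\lambda_0|)S(|\lambda_1|)\cdots$. The lower bound follows from Theorem 3.8(ii) for $I=[0,\infty)$ and $2N$ iterations. For this interval, the sequence in Theorem 3.3(i) consists only of words $S(\lambda)$, which gives the upper bound. ∎

## 4. Application to variational inequality problems

We now allow constraints and nonlinear operators.

**Assumption 1.** The operator $G$ is $1$-Lipschitz on $K$, and $VI(G,K)\ne\emptyset$. In addition, one of the following holds.

(a) $G$ is monotone on $K$.

(b) $G$ is pseudomonotone on $K$, that is, $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$. Also, $x\mapsto\langle G(x),y-x\rangle$ is weakly sequentially upper semicontinuous on $K$ for each $y\in K$.

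These are the two settings of [19, Section 4]. We permit long steps only after the norm of $G$ has been halved. Safeguards of this kind are familiar for fixed point iterations [16].

**Stepsize rule.** Fix $\kappa\ge1$ and set $\tau=\|G(x_0)\|$. Run Algorithm 1 in cycles, and denote by $z_j$ the $x$-iterate at the start of cycle $j$.

- If $\|G(z_j)\|\le\tau/2$, reset $\tau=\|G(z_j)\|$ and use the word $B^\kappa$ of Theorem 3.3(ii).
- Otherwise, use the word $S(\sigma)$.

Both words start with a zero step, which evaluates $G(z_j)$. The test therefore costs no extra evaluation.

**Theorem 4.1.** *Under Assumption 1, this rule makes $\{x_n\}$ and $\{y_n\}$ converge weakly to some $x^*\in VI(G,K)$.*

*Suppose further that $x_n\to x^*$ in norm, as is automatic in finite dimension, that $x^*\in\operatorname{int}K$, and that $G$ has an invertible Fréchet derivative $A$ at $x^*$ with $\|A^{-1}\|\le\kappa$. Then*

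$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le e^{-c/\kappa^\theta}.$$

*Proof.* Let $v\in VI(G,K)$ and $\bar z_j=P_K(z_j-\sigma G(z_j))$. A cycle $S(\sigma)$ is one Korpelevich step. It satisfies $\|z_{j+1}-\bar z_j\|\le\sigma\|z_j-\bar z_j\|$ and the standard estimate [5, Section 12.1]

$$\|z_{j+1}-v\|^2\le\|z_j-v\|^2-(1-\sigma^2)\|z_j-\bar z_j\|^2.\tag{4.1}$$

In a cycle $B^\kappa$ we use three bounds:

$$\|x_{n+1}-x_n\|\le|\lambda_n|\|G(y_n)\|,\qquad\|y_{n+1}-x_{n+1}\|\le|\lambda_{n+1}|\|G(y_n)\|,$$

$$\|G(y_n)\|\le\|G(z_j)\|+\|y_n-z_j\|.$$

By induction, all points of the cycle, before and after projection, lie within $M\|G(z_j)\|$ of $z_j$. Here $M$ depends only on $B^\kappa$. The halving test shows that the sum of $\|G(z_j)\|$ over these cycles is at most $\|G(x_0)\|$.

Thus $\|z_{j+1}-v\|\le\|z_j-v\|+\epsilon_j$ with $\sum_j\epsilon_j<\infty$, and $\|z_j-v\|$ converges. It follows that $\|z_j-\bar z_j\|\to0$. For cycles $S(\sigma)$ this comes from (4.1), and for cycles $B^\kappa$ it comes from $\|z_j-\bar z_j\|\le\sigma\|G(z_j)\|$.

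The projection inequality for $\bar z_j$ now gives

$$\liminf_j\langle G(z_j),y-z_j\rangle\ge0\qquad(y\in K).$$

Every weak cluster point of $\{z_j\}$ is therefore a solution, by Minty's lemma in case (a) and by semicontinuity in case (b). Opial's lemma [12] gives $z_j\rightharpoonup x^*$. The distance from $z_j$ to the iterates in cycle $j$ tends to zero, so $x_n\rightharpoonup x^*$ and $y_n\rightharpoonup x^*$.

Under the additional hypotheses, $G(x^*)=0$ and $\langle G(y),y-x^*\rangle\ge0$ on $K$. Hence $A$ is monotone, and $\|A\|\le1$. If $\tau$ ever vanishes, the iterates are constant from then on. Otherwise $G(z_j)\to0$ forces infinitely many cycles $B^\kappa$.

When such a cycle starts sufficiently close to $x^*$, its projections are inactive. Linearizing its finitely many steps gives

$$z_{j+1}-x^*=b(A)(z_j-x^*)+o(\|z_j-x^*\|),\qquad G(z_{j+1})=b(A)G(z_j)+o(\|G(z_j)\|).$$

The second relation uses the invertibility of $A$. Since $\|b(A)\|\le1/4$, both the error and the norm of $G$ are at least halved. The next cycle is then again $B^\kappa$, and so are all later ones. Each has length at most $C\kappa^\theta$, and its iterates lie within $(M+1)\|z_j-x^*\|$ of $x^*$. This proves the rate. ∎

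By Theorem 3.8(i), no rule with values in $I$ can lower the power $\theta$ over this class of problems in Hilbert space. For the range $(-\infty,\sigma]$ of (1.2), the optimal power is $3/2$.

## 5. Examples

The following calculations are exact.

**Example 5.1.** Let $K=E=\mathbb R$, $G(x)=x$ and $c_1=c_2=1/2$. Take $x_0=y_0=y_{-1}=t$ and $\lambda_0>0$. For $0<t^2<(\lambda_0+\lambda_0^2/2)^{-1}$, rule (1.2) returns

$$\lambda_1=-\frac{\mu\lambda_0t^2}{1-(\lambda_0+\lambda_0^2/2)t^2}.$$

As $t$ varies, this takes every negative value.

**Example 5.2.** Let $A=\operatorname{diag}(i\omega_1,\dots,i\omega_d)$ on $\mathbb C^d\cong\mathbb R^{2d}$, with $0<\omega_k\le1$. The word $T(1/\omega_1)\cdots T(1/\omega_d)$ solves the equation in $3d$ iterations. So for $I=\mathbb R$, the dimension in Theorem 3.8(ii) must grow linearly with $N$. A Korpelevich step with a shared real stepsize retains at least $\sqrt3/2$ of the modulus of each component, since $|F(is)|^2\ge3/4$.

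**Example 5.3.** Let $K=[0,\infty)$ and $G\equiv1$. For $\lambda<0$, the word $S(\lambda)$ moves the solution $0$ to $|\lambda|$. Negative steps can thus leave a boundary solution. This is why the rule of Section 4 tests $\|G(z_j)\|$ rather than the projected residual.

## 6. Conclusion

On unconstrained monotone affine equations, the best order of convergence of Popov's method is decided by the number of directions in which its stepsize may be unbounded. No such direction gives $N^{-1/2}$, either one gives $N^{-2/3}$, and both give $N^{-1}$. The lower bounds apply to all stepsize rules. For nonlinear variational inequalities, our acceleration is only asymptotic and requires a regular interior solution. We make no claim about negative steps for general bifunctions, whose subproblems may then be nonconvex.
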